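# Minimax Regret of Linear Contextual Bandits with Interference on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear contextual bandit with interference, several units are treated in each round, and every reward mixes their payoffs through a known matrix $W$. The original analysis of this model needs stochastic, well-conditioned contexts and treats the strength of the network as a constant. We allow oblivious adversarial contexts, any number of arms, and networks that may be dense, signed, singular or time-varying. For every sequence of networks, we determine the minimax regret up to logarithmic factors. With a fixed network, $d$ features, noise level $\sigma$ and a horizon $T$ above an explicit threshold, it is
$$\widetilde\Theta\Big(d\,\|W^\top\mathbf 1\|_1+\sigma\sqrt{d\,T\,\Gamma(W)}\Big),$$
where $\Gamma(W)$ is the value of a packing semidefinite program over the columns of $W$. A polynomial-time algorithm attains this rate by rounding the dual solution. The lower bound rounds the primal solution with the Marcus–Spielman–Srivastava theorem. With two arms, an $m$-regular network multiplies the $\sqrt T$ term by $\sqrt{\min(d,m)}$. A dense signed network can leave that term unchanged, and other networks make it independent of the number of units.

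## 1 Introduction

When many units are treated at once, the treatment given to one often changes the outcomes of the others. Xu, Lu and Song (2024) brought this phenomenon into linear contextual bandits. In their model, each reward is a weighted sum of the payoffs of all units, with weights given by a known interference matrix. For two arms and stochastic contexts, they give a regret bound of order $\bar N^{1/2}\log\bar N$, where $\bar N$ is the total number of units. The dimension and the strength of the network are held constant in this bound.

In applications, the network can seldom be regarded as a constant. On a social platform, a promotion shown to one popular account reaches much of the population. In a marketplace, a discount raises the sales of complements and lowers those of substitutes, so spillovers have both signs. Contexts also drift over time and depend on a unit's position in the network. It is natural to ask which networks make learning harder, and by how much.

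We answer this question for arbitrary networks and adversarial contexts. There are two obstacles.

**First**, Xu et al. control the estimation error through the smallest eigenvalue of the design, and then apply a margin condition. Adversarial contexts can stay in a proper subspace for arbitrarily long, and can lie arbitrarily close to the decision boundary. Neither step survives.

**Second**, the usual replacement for these steps relies on the fact that playing an uncertain arm reveals information about it. Under interference, this fails for individual units. Suppose two units influence the same outcomes equally and receive arms with opposite features. Their contributions cancel, however wide their confidence intervals are. Contributions can also reinforce each other. A sharp bound must therefore say how much reinforcement the learner can create, and how much the contexts can prevent.

This paper makes three contributions.

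- We introduce a network complexity $\Gamma(W)$ and show that it determines the minimax regret up to logarithmic factors. The result covers every network, dimension and number of arms, and a truncated form covers every horizon. To our knowledge, no network-dependent lower bound was known for this model.
- We give a polynomial-time algorithm with this regret. It needs no eigenvalue, margin or bounded-degree condition.
- We evaluate $\Gamma(W)$ on several families of networks. With $N$ units per round, our $\sqrt T$ term never exceeds the generic rate $d\sqrt{NT}$. It is smaller by a factor $\sqrt d$ on some networks and by a factor $\sqrt N$ on others.

## 2 Related Work

### 2.1 Single-Stage Decisions and Designs

Su et al. (2019) and Viviano (2019) learn treatment rules under interference from one batch of data. Thiyageswaran et al. (2026) design network experiments by solving a semidefinite program (SDP) and applying Gaussian rounding, a method due to Goemans and Williamson (1995) and Nesterov (1998). Our exploration rule uses this kind of rounding for a different program.

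Lau et al. (2024) use the interlacing polynomials of Marcus, Spielman and Srivastava (2015) to construct good designs. We use the partition theorem of Marcus et al. to construct contexts for which no design is good.

### 2.2 Bandits with Interference

Agarwal et al. (2024) and Jamshidi et al. (2025) study models without contexts, in which each unit has its own reward function of its neighbors' arms. The latter obtain nearly matching bounds for classes of dense and sparse graphs. Wang et al. (2026) study an additive model with an unknown effect on each edge, and obtain nearly matching bounds in terms of out-degrees when the sparse support is known. These models do not share a parameter across units, which is the source of cancellation and reinforcement in ours.

The closest general bound is that of Gleich et al. (2025). For a broader class of linear interference models, they prove Bayesian regret $\widetilde O(d\sqrt{NT})$ for Thompson sampling, together with a worst-case lower bound of the same order. Their rate does not distinguish between networks. Our problem is also an instance of linear partial monitoring (Kirschner et al., 2023), with exponentially many joint actions.

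With a single unit and $K$ arms, the minimax rate is $\sqrt{dT\min(d,\log K)}$ up to logarithmic factors (Auer, 2002; Dani et al., 2008; Chu et al., 2011; Li et al., 2019). We borrow three devices from the linear bandit literature: the layering of Auer and Chu et al., Gaussian widths in place of union bounds (Katz-Samuels et al., 2020), and hypercube testing (Lattimore and Szepesvári, 2020, Chapter 24). The new ingredients are the program defining $\Gamma$ and the two rounding arguments that connect it to regret.

## 3 Problem Formulation

Round $t\in[T]$ has $N_t\le N$ units. The learner observes a matrix $W_t\in\mathbb R^{N_t\times N_t}$, and a feature vector $\phi_{tj}(a)\in\mathbb R^d$ for each unit $j$ and arm $a\in[K]$, where $K\ge2$. It chooses $\mathbf A_t\in[K]^{N_t}$ and then observes
$$R_{ti}=\sum_{j=1}^{N_t}W_{t,ij}\,\langle\phi_{tj}(A_{tj}),\theta\rangle+\epsilon_{ti},\qquad i\in[N_t].$$
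The parameter $\theta$ is unknown. The noise terms are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known. The model of Xu et al. corresponds to $K=2$ and $\phi_{tj}(a)=e_a\otimes X_{tj}$.

Let $w_{tj}$ be column $j$ of $W_t$, which records the influence of unit $j$. In vector form,
$$\mathbf R_t=H_t(\mathbf A_t)\theta+\boldsymbol\epsilon_t,\qquad H_t(\mathbf a)=\sum_jw_{tj}\,\phi_{tj}(a_j)^\top .$$
As Xu et al. observed, the total expected reward separates across units through the interference weights $\omega_{tj}=\mathbf 1^\top w_{tj}$. The regret is therefore
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\sum_j\max_{a\in[K]}\omega_{tj}\langle\phi_{tj}(a)-\phi_{tj}(A_{tj}),\theta\rangle .$$
The number of arms will enter the bounds only through
$$k=\min\{d,\lfloor\log_2K\rfloor\}.$$

### 3.1 Offline Optimization

For a network $W$ with nonzero columns $w_j$ and weights $\omega_j$, define
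$$\mathcal U(W)=\Big\{u\ge0:\ \sum_ju_jw_jw_j^\top\preceq dI,\quad u_j\|w_j\|_2^2\le k\ \text{ for all }j\Big\},$$
$$\Gamma(W)=\max_{u\in\mathcal U(W)}\ \sum_j\omega_j^2u_j.\tag{1}$$
One can read $u_j$ as the amount of uncertainty that the adversary places on unit $j$. The number of arms limits what a single unit can carry. The dimension limits what units with overlapping influence can carry together.

The program is bounded and strictly feasible. By SDP duality,
$$\Gamma(W)=\min_{Q\succeq0,\ \mu\ge0}\Big\{d\operatorname{tr}Q+k\sum_j\mu_j:\ \ \omega_j^2\le w_j^\top Qw_j+\mu_j\|w_j\|_2^2\ \text{ for all }j\Big\},\tag{2}$$
and the minimum is attained. Taking either $Q=\mathbf 1\mathbf 1^\top$ or $Q=0$ gives
$$\Gamma(W)\le\min\Big\{dN,\ k\sum_j\frac{\omega_j^2}{\|w_j\|_2^2}\Big\}.\tag{3}$$
Neither program involves contexts or rewards, so each is solved only once if the network is fixed.

### 3.2 Online Algorithm

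Our algorithm, Linear Successive Elimination With Interference (LinSEWI), keeps $L$ separate ridge regressions, called layers. Layer $\ell$ has Gram matrix $V_\ell$ and response vector $c_\ell$. Within a round, each unit has a set $S_j$ of surviving arms. At layer $\ell$ of round $t$, write
$$z_j(a)=V_\ell^{-1/2}\phi_{tj}(a),\qquad h_j(g)=\max_{a,a'\in S_j}\langle z_j(a)-z_j(a'),g\rangle,\qquad \nu_j=\mathbb E\,h_j(g),$$
where $g\sim\mathcal N(0,I_d)$. The width $\nu_j$ measures the uncertainty in comparing the surviving arms of unit $j$. The tuning constants are
$$L=\lceil\log_2(2T)\rceil,\quad p=\frac1{4NLT^2},\quad \alpha=3+2\sqrt{\log(1/p)},\quad n=\lceil34\log(1/p)\rceil .$$

> **Algorithm 1 (LinSEWI).** Set $V_\ell=(\sigma^2/d)I$ and $c_\ell=0$ for $\ell\in[L]$. In each round $t$:
>
> 1. Observe $W_t$ and the features. Solve (2) for $(Q,\mu)$, and set $S_j=[K]$ for all $j$.
> 2. For $\ell=1,\dots,L$:
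>    - (a) Draw fresh $g_1,\dots,g_n\sim\mathcal N(0,I_d)$. Set $\hat\nu_j=\frac3{2n}\sum_ih_j(g_i)$ and $\eta_j=\alpha\sigma\hat\nu_j$.
>    - (b) If $\sum_j|\omega_{tj}|\eta_j>2^{-\ell}\|\omega_t\|_1$, play the exploration action $\mathbf A_t$ defined below. With $H=H_t(\mathbf A_t)$, add $H^\top H$ to $V_\ell$ and $H^\top\mathbf R_t$ to $c_\ell$. End the round.
>    - (c) Otherwise set $\hat\theta_\ell=V_\ell^{-1}c_\ell$. Delete from each $S_j$ every arm $a$ with $\max_{a'\in S_j}\omega_{tj}\langle\phi_{tj}(a')-\phi_{tj}(a),\hat\theta_\ell\rangle>|\omega_{tj}|\eta_j$.
> 3. If no layer ended the round, play any action in $\prod_jS_j$ and update nothing.

The information in a joint action $\mathbf a$ is
$$\mathcal I(\mathbf a)=\|M(\mathbf a)\|_F^2,\qquad M(\mathbf a)=H_t(\mathbf a)V_\ell^{-1/2}=\sum_jw_{tj}z_j(a_j)^\top .$$
The exploration action maximizes $\mathcal I$ among the following $2n+1$ candidates.

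#### 3.2.1 The greedy candidate

For each unit, choose two surviving arms whose vectors $z_j(a)$ are farthest apart, and write these vectors as $\bar z_j\pm v_j$. Start from $M_0=\sum_jw_{tj}\bar z_j^\top$. For $j=1,\dots,N_t$, set $M_j=M_{j-1}\pm w_{tj}v_j^\top$, choosing the sign so that the added term has nonnegative inner product with $M_{j-1}$. Give unit $j$ the corresponding arm. This candidate prevents cancellation.

#### 3.2.2 The correlated candidates

Draw $\xi\sim\mathcal N(0,Q)$ and $g\sim\mathcal N(0,I_d)$ independently. Let $a_j^+$ maximize, and $a_j^-$ minimize,
$$\langle\xi,w_{tj}\rangle\,\langle z_j(a),g\rangle\quad\text{over }a\in S_j.$$
This gives two candidates $\mathbf a^+$ and $\mathbf a^-$. Repeat the draw $n$ times. These candidates create reinforcement.

As in Thompson sampling, $g$ is a random direction in parameter space. The difference is that the outcomes are also given random weights $\xi$, whose covariance is adapted to the network.

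Each round takes time polynomial in $N$, $K$, $d$ and $\log T$. An exact solution of (2) is unnecessary: with any feasible pair of value at most $2\Gamma$, the proofs hold with $2\Gamma$ in place of $\Gamma$.

## 4 Theory

We first bound the estimation error and the information gained by exploration, and then derive matching bounds on the regret. We make two assumptions.

**Assumption 1 (Boundedness).** For all $t,i,j,a$:

- a. $W_{t,jj}=1$ and $|W_{t,ij}|\le1$.
- b. $\|\phi_{tj}(a)\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $|\langle\phi_{tj}(a),\theta\rangle|\le1$.

**Assumption 2 (Oblivious contexts).** The networks and features are arbitrary, but are fixed before the first round.

Assumption 1.a is the normalization of Xu et al., without their constant bound on row and column sums. Assumption 2 cannot be dropped in general. Even with one unit, adaptively chosen features force regret $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ and large $T$ (Jin, 2026).

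For a given sequence $W_1,\dots,W_T$, let
$$\mathfrak R_T=\inf_{\text{algorithms}}\ \sup_{\phi,\theta}\ \mathrm{Reg}_T,$$
where the supremum is subject to both assumptions. Algorithms in this infimum may know all networks in advance, although LinSEWI does not need to. We write
$$\Gamma_t=\Gamma(W_t),\qquad\bar\Gamma=\sum_t\Gamma_t,\qquad\iota=\log\big(2NT(1+1/\sigma)\big).$$
We let $B$ be the sum of the $\min(d,T)$ largest values among $\|\omega_1\|_1,\dots,\|\omega_T\|_1$. The letter $C$ denotes a universal constant.

### 4.1 Tail Bound of the Layered Estimator

**Theorem 4.1.** *Suppose Assumptions 1–2 hold, and fix $t$, $\ell$ and $j$. The probability that round $t$ reaches layer $\ell$ and one of the following inequalities fails is at most $3p$:*
$$\nu_j\le\hat\nu_j\le2\nu_j,\qquad\max_{a,a'\in S_j}\langle\phi_{tj}(a)-\phi_{tj}(a'),\hat\theta_\ell-\theta\rangle\le\alpha\sigma\nu_j.\tag{4}$$
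*Here $S_j$ and $\hat\theta_\ell=V_\ell^{-1}c_\ell$ take their values on arrival at the layer.*

**Remark.** Only comparisons between surviving arms are controlled, so no eigenvalue condition is needed. The algorithm assigns whole rounds to layers because every reward mixes the payoffs of several units. Elimination is still done unit by unit, which keeps the surviving joint actions a product set.

### 4.2 The Information from Exploration

**Theorem 4.2.** *Fix any positive definite $V_\ell$, any features and any nonempty sets $S_j\subseteq[K]$. With probability at least $1-p$, the exploration action satisfies*
$$\sum_j|\omega_{tj}|\,\nu_j\le30\sqrt{\Gamma_t\,\mathcal I(\mathbf A_t)}.\tag{5}$$

**Remark.** This inequality takes the place of the clipping step of Xu et al. Its left side is the uncertainty that matters for the total reward. Whenever this is large, the algorithm finds an informative joint action, and $\Gamma_t$ is the rate of conversion.

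### 4.3 Regret Upper Bound

**Theorem 4.3.** *Under Assumptions 1–2, LinSEWI satisfies*
$$\mathrm{Reg}_T\le C\Big(\iota B+\iota^{3/2}\sigma\sqrt{d\,\bar\Gamma}\Big).$$

**Remark.** By (3), the second term is at most $\widetilde O(\sigma d\sqrt{NT})$ on every network. The logarithmic factor $\iota$ does not depend on $K$.

### 4.4 Regret Lower Bound

**Theorem 4.4.** *Let $W_1,\dots,W_T$ satisfy Assumption 1.a.*

1. *$\mathfrak R_T\ge B$.*
2. *Suppose $u_t\in\mathcal U(W_t)$ and $y_{tj}\ge0$ satisfy $\sum_{t,j}y_{tj}^2\le\sigma^2d$ and $u_{tj}y_{tj}^2\le1$ for all $t,j$. Then*
$$\mathfrak R_T\ge\frac1{16}\sum_{t,j}|\omega_{tj}|\sqrt{u_{tj}}\,y_{tj}.$$
3. *If $\bar\Gamma\ge dk\sigma^2\max_t\Gamma_t$, then $\mathfrak R_T\ge\frac{\sigma}{16}\sqrt{d\,\bar\Gamma}$.*

Theorem 4.3 and parts 1 and 3 of Theorem 4.4 give the main result.

**Corollary 4.5.** *If $W_t=W$ for all $t$ and $T\ge d\max(1,k\sigma^2)$, then*
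$$\frac1{17}\Big(d\|\omega\|_1+\sigma\sqrt{dT\,\Gamma(W)}\Big)\le\mathfrak R_T\le C\iota^{3/2}\Big(d\|\omega\|_1+\sigma\sqrt{dT\,\Gamma(W)}\Big).$$

**Remark.** The hard instance splits the units into about $d/k$ groups and gives each group its own $k$ coordinates of $\theta$. The groups must be chosen so that no joint action can make the columns within a group reinforce each other much. This is the partition problem behind the Kadison–Singer theorem, and the two constraints in (1) supply its two hypotheses.

For $K=2$, the hard features have the form $\phi_{tj}(a)=\pm X_{tj}$. They fit the model of Xu et al. with opposite coefficient vectors for the two arms. Doubling $d$ changes $\Gamma$ and $B$ by a factor of at most two, so the same rate holds in their parameterization.

## 5 Examples

The table evaluates the rate on fixed networks with $N$ units. In the hub network, $m\ge1$ columns equal $\mathbf 1$ and the others are $w_j=e_j$. In the sink network, $w_1=e_1$ and $w_j=e_j+e_1$ for $j\ge2$, so one unit is influenced by all the others.

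| Network | $\Gamma(W)$ | Order of the $\sqrt T$ term, $K=2$ |
|---|---|---|
| No interference, $W=I$ | $kN$ | $\sigma\sqrt{dNT}$ |
| Regular: 0/1 entries, $m$ ones per row and column | $N\min(d,km)$ | $\sigma\sqrt{dNT\min(d,m)}$ |
| $m$ hubs | $\Theta(N\min(d,km))$ | $\sigma\sqrt{dNT\min(d,m)}$ |
| Hadamard matrix with unit diagonal | $kN$ | $\sigma\sqrt{dNT}$ |
| One sink | $\Theta(\min(d,kN))$ | $\sigma\sqrt{dT\min(d,N)}$ |

The upper bounds on $\Gamma$ follow from (3), together with the dual solution $Q=4e_1e_1^\top$, $\mu=0$ for the sink. The lower bounds follow from these feasible points of (1):

- For orthogonal columns, take $u_j=k/\|w_j\|_2^2$, so that $\sum_ju_jw_jw_j^\top=kI$.
- For the regular network, take $u_j=\min(d/m^2,k/m)$ and use $\|W\|_{\mathrm{op}}=m$.
- For hubs, take $u_j=\min(d/m,k)/N$ on the hubs and zero elsewhere.
- For the sink, take $u_j=\min(d/N,k)/2$ and use $\|W\|_F^2\le2N$.

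The cost of degree thus saturates at $m=d/k$, and $d/k$ hubs already give the same $\sqrt T$ term as the complete graph.

The magnitudes of the entries do not determine the rate. The all-ones matrix and a Hadamard matrix have the same magnitudes, but with two arms their $\sqrt T$ terms differ by a factor $\sqrt{\min(d,N)}$.

Interference can also help. The sink adds up the signals of all units at the price of a single noise term, and for $N\ge d$ its $\sqrt T$ term does not depend on $N$. For large $N$, both simple bounds in (3) are far from the truth on this network.

## 6 Extension to Short Horizons

When the horizon is short, it can be best to give up on some units. For arbitrary weights $x=(x_{tj})$, let $\Gamma_t(x_t)$ be the value of (1) for $W_t$ with $x_t$ in place of $\omega_t$. Define
$$\Psi=\min_x\Big\{\sum_t\|\omega_t-x_t\|_1+\sigma\Big(d\sum_t\Gamma_t(x_t)\Big)^{1/2}\Big\}.$$

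**Theorem 6.1.** *For all $d,K,T,\sigma$ and every sequence of networks satisfying Assumption 1.a,*
$$\tfrac1{17}(B+\Psi)\le\mathfrak R_T\le C\iota^{3/2}(B+\Psi).$$

The upper bound runs LinSEWI with the minimizing weights $x$. Computing these weights requires the networks in advance, which is no restriction when the network is fixed.

## 7 Summary

We determined the minimax regret of linear contextual bandits with interference on every sequence of networks, up to a factor $O(\iota^{3/2})$. The dual solution of one SDP gives the exploration rule, and its primal solution gives the hard contexts. The logarithmic gap remains open. Our results also leave open adaptively chosen contexts, budget constraints that couple the units, and inference on the optimal value.

## References

- Agarwal, A., Agarwal, A., Masoero, L. and Whitehouse, J. (2024). Multi-armed bandits with network interference. arXiv:2405.18621.
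- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Dani, V., Hayes, T. and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Gleich, A., Laber, E. and Volfovsky, A. (2025). Scalable policy maximization under network interference. arXiv:2505.18118.
- Goemans, M. and Williamson, D. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM* 42.
- Jamshidi, F., Shahverdikondori, M. and Kiyavash, N. (2025). Graph-dependent regret bounds in multi-armed bandits with interference. arXiv:2503.07555.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
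- Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.
- Kirschner, J., Lattimore, T. and Krause, A. (2023). Linear partial monitoring for sequential decision-making: Algorithms, regret bounds and applications. arXiv:2302.03683.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lau, L. C., Wang, R. and Zhou, H. (2024). Experimental design using interlacing polynomials. arXiv:2410.11390.
- Li, Y., Wang, Y. and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 327–350.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.
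- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.
- Su, L., Lu, W. and Song, R. (2019). Modelling and estimation for optimal treatment decision with interference. *Stat* 8, e219.
- Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L. and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.
- Viviano, D. (2019). Policy targeting under network interference. arXiv:1906.10258.
- Wang, X., Bastani, H., Bastani, O. and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.
- Xu, Y., Lu, W. and Song, R. (2024). Linear contextual bandits with interference. arXiv:2409.15682.

# Appendix

Appendices A–C never use the identity $\omega_t=W_t^\top\mathbf 1$. Their conclusions hold for any weights fixed in advance, with regret, $\Gamma_t$ and $B$ defined from those weights.

## A Proof of Theorem 4.1: the Tail Bound

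We use two standard facts (Boucheron et al., 2013, Theorems 3.20 and 5.6). If $F$ is $\delta$-Lipschitz and $g$ is a standard Gaussian vector, then $\operatorname{Var}F(g)\le\delta^2$, and $\mathbb P(F(g)>\mathbb EF(g)+s)\le e^{-s^2/(2\delta^2)}$ for $s>0$.

**Step 1: Properties of the widths.** Let $\delta_j$ be the diameter of $\{z_j(a):a\in S_j\}$. The function $h_j$ is a $\delta_j$-Lipschitz seminorm. We claim that
$$\tfrac2\pi\delta_j^2\le\nu_j^2\le6k\delta_j^2,\qquad\mathbb E\,h_j(g)^2\le(1+\tfrac\pi2)\nu_j^2.\tag{6}$$
Restricting the maximum in $h_j$ to a farthest pair gives $\nu_j\ge\sqrt{2/\pi}\,\delta_j$.

If $k=d$, the upper bound follows from $h_j(g)\le\delta_j\|g\|_2$. Otherwise $K<2^{k+1}\le4^k$. Since $h_j(g)$ is a maximum of at most $K^2$ centered Gaussians of variance at most $\delta_j^2$, we get $\nu_j^2\le2\delta_j^2\log K^2\le6k\delta_j^2$.

The second-moment bound follows from $\operatorname{Var}h_j(g)\le\delta_j^2\le\frac\pi2\nu_j^2$.

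If $\delta_j=0$, then (4) is trivial, so assume $\delta_j>0$. The average $n^{-1}\sum_ih_j(g_i)$ is a $(\delta_j/\sqrt n)$-Lipschitz function of the fresh draws. It differs from $\nu_j$ by more than $\nu_j/3$ with probability at most
$$2e^{-n\nu_j^2/(18\delta_j^2)}\le2e^{-n/(9\pi)}\le2p.$$
Outside this event, $\nu_j\le\hat\nu_j\le2\nu_j$.

**Step 2: The design of a layer is independent of its noise.** Draw independent noise vectors $\boldsymbol\epsilon_t^{(\ell)}$ in advance for $t\le T$ and $\ell\le L+1$. Use $\boldsymbol\epsilon_t^{(\ell)}$ if round $t$ ends at layer $\ell$, where $L+1$ stands for line 3. The layer is chosen before the rewards are seen, so this does not change the law of the process. Also draw the algorithm's random variables in advance, separately for each pair $(t,\ell)$.

Let $\mathcal G_\ell$ be generated by the algorithm's random variables and all noise vectors of layers below $\ell$. Let $\mathcal T_\ell$ be the set of rounds that end at layer $\ell$. We claim that the following are $\mathcal G_\ell$-measurable for every $t$:

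- (i) the event that round $t$ reaches layer $\ell$, and the sets $S_j$ on arrival;
- (ii) the current $V_\ell$, the estimates $\hat\nu_j$, the event $t\in\mathcal T_\ell$, and the action played on that event.

Statement (i) is immediate for $\ell=1$. Given (i), statement (ii) follows by induction on $t$. Indeed, lines 2(a) and 2(b) choose whether and how to explore without using $c_\ell$, and the features and networks are fixed by Assumption 2. Given (i) and (ii), every value of $\hat\theta_\ell$ is $\mathcal G_{\ell+1}$-measurable. This proves (i) for $\ell+1$ and completes the induction.

**Step 3: The estimation error.** Condition on $\mathcal G_\ell$, and suppose round $t$ reaches layer $\ell$. The maximum in (4) equals $h_j(\zeta)$, where
$$\zeta=V_\ell^{1/2}(\hat\theta_\ell-\theta)=V_\ell^{-1/2}\sum_{s\in\mathcal T_\ell,\ s<t}H_s(\mathbf A_s)^\top\boldsymbol\epsilon_s^{(\ell)}-\frac{\sigma^2}dV_\ell^{-1/2}\theta .$$
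The last term has norm at most $\sigma$, because $V_\ell\succeq(\sigma^2/d)I$ and $\|\theta\|_2\le\sqrt d$. By Step 2, the first term is distributed as $\sigma\Sigma^{1/2}g$, with $\Sigma=I-(\sigma^2/d)V_\ell^{-1}\preceq I$.

Adding an independent $\mathcal N(0,I-\Sigma)$ vector and applying Jensen's inequality gives $\mathbb Eh_j(\Sigma^{1/2}g)\le\nu_j$. The map $g\mapsto h_j(\Sigma^{1/2}g)$ is $\delta_j$-Lipschitz. Hence, with probability at least $1-p$,
$$h_j(\zeta)\le\sigma\Big(\nu_j+\delta_j\sqrt{2\log(1/p)}+\delta_j\Big)\le\alpha\sigma\nu_j,$$
where the last inequality uses (6). Adding the failure probability from Step 1 finishes the proof. ∎

## B Proof of Theorem 4.2: the Information from Exploration

Drop the index $t$. Write $\mathcal I^*$ for the information of the chosen action, and let $q_j=(w_j^\top Qw_j)^{1/2}$. Feasibility in (2) gives
$$\sum_j|\omega_j|\nu_j\le\underbrace{\sum_j\sqrt{\mu_j}\,\|w_j\|_2\,\nu_j}_{\Delta_1}+\underbrace{\sum_jq_j\nu_j}_{\Delta_2}.$$

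**Step 1: The greedy candidate controls $\Delta_1$.** We have $\|v_j\|_2=\delta_j/2$, so the choice of signs gives
$$\|M_j\|_F^2\ge\|M_{j-1}\|_F^2+\tfrac14\|w_j\|_2^2\delta_j^2.$$
The final matrix is $M(\mathbf a)$ for the greedy candidate $\mathbf a$. Thus $\mathcal I^*\ge\frac14\sum_j\|w_j\|_2^2\delta_j^2$. By Cauchy–Schwarz and (6),
$$\Delta_1^2\le\Big(\sum_j\mu_j\Big)\,6k\sum_j\|w_j\|_2^2\delta_j^2\le24\Big(k\sum_j\mu_j\Big)\mathcal I^*.\tag{7}$$

**Step 2: The correlated candidates control $\Delta_2$.** We may assume $\Delta_2>0$. For one draw of $(\xi,g)$, put
$$Y=\xi^\top\big(M(\mathbf a^+)-M(\mathbf a^-)\big)g=\sum_j|\langle\xi,w_j\rangle|\,h_j(g).$$
The first expression shows that $Y\le2\|\xi\|_2\|g\|_2\sqrt{\mathcal I^*}$. From the second, independence, Minkowski's inequality and (6) give
$$\mathbb EY=\sqrt{2/\pi}\,\Delta_2,\qquad(\mathbb EY^2)^{1/2}\le\sqrt{1+\pi/2}\,\Delta_2.$$
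By the Paley–Zygmund inequality,
$$\mathbb P\big(Y\ge\tfrac12\mathbb EY\big)\ge\frac14\cdot\frac{2/\pi}{1+\pi/2}\ge\frac1{17}.$$
Since $\mathbb E\|\xi\|_2^2\|g\|_2^2=d\operatorname{tr}Q$, Markov's inequality gives
$$\mathbb P\big(\|\xi\|_2^2\|g\|_2^2>34\,d\operatorname{tr}Q\big)\le\tfrac1{34}.$$
A draw therefore satisfies both $Y\ge\frac12\mathbb EY$ and $\|\xi\|_2^2\|g\|_2^2\le34\,d\operatorname{tr}Q$ with probability at least $1/34$. At least one of the $n$ draws does so with probability at least $1-e^{-n/34}\ge1-p$. On that event,
$$\Delta_2^2\le272\pi\,(d\operatorname{tr}Q)\,\mathcal I^*\le855\,(d\operatorname{tr}Q)\,\mathcal I^*.\tag{8}$$

**Step 3: Combining the two bounds.** By (7), (8) and Cauchy–Schwarz,
$$(\Delta_1+\Delta_2)^2\le(24+855)\Big(k\sum_j\mu_j+d\operatorname{tr}Q\Big)\mathcal I^*\le900\,\Gamma\,\mathcal I^*.\qquad∎$$

## C Proof of Theorem 4.3: the Regret Upper Bound

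Let $E$ be the event that (4) holds for every unit at every visited layer, and that (5) holds in every exploration round. Then $\mathbb P(E^c)\le3NLTp+Tp\le1/T$. Since $\mathrm{reg}_t\le2\|\omega_t\|_1\le2B$, the event $E^c$ contributes at most $2B$ to the regret. From now on we work on $E$.

**Step 1: Surviving actions have small regret.** Let $a_j^*$ be an optimal arm for unit $j$. By (4), the error in each weighted comparison in line 2(c) is at most $|\omega_{tj}|\eta_j$. Hence $a_j^*$ is never deleted, and every arm $a$ that survives line 2(c) satisfies
$$\omega_{tj}\langle\phi_{tj}(a_j^*)-\phi_{tj}(a),\theta\rangle\le2|\omega_{tj}|\eta_j.$$
Line 2(c) is executed only when $\sum_j|\omega_{tj}|\eta_j\le2^{-\ell}\|\omega_t\|_1$. So after layer $\ell$, every surviving joint action has regret at most $2^{1-\ell}\|\omega_t\|_1$. This also holds for $\ell=0$ by Assumption 1.b. Consequently,
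$$\mathrm{reg}_t\le4\cdot2^{-\ell}\|\omega_t\|_1\qquad\text{for }t\in\mathcal T_\ell,\ \ell\le L.\tag{9}$$
The rounds that reach line 3 contribute at most $\sum_t2^{1-L}\|\omega_t\|_1\le B$ in total.

**Step 2: Regret is bounded by information.** Let $t\in\mathcal T_\ell$ with $\ell\le L$. Write $\mathcal I_t$ for the information of the action played, and $J_t=\min(1,\mathcal I_t)$. The test in line 2(b), together with (4) and (5), gives
$$2^{-\ell}\|\omega_t\|_1<2\alpha\sigma\sum_j|\omega_{tj}|\nu_j\le60\alpha\sigma\sqrt{\Gamma_t\mathcal I_t}.$$
Combine this with (9) when $\mathcal I_t\le1$, and use (9) alone otherwise. In both cases,
$$\mathrm{reg}_t\le240\alpha\sigma\sqrt{\Gamma_tJ_t}+4\cdot2^{-\ell}\|\omega_t\|_1J_t.\tag{10}$$

**Step 3: The total information is bounded.** The update in round $t$ multiplies $\det V_\ell$ by
$$\det\big(I+M(\mathbf A_t)^\top M(\mathbf A_t)\big)\ge1+\mathcal I_t.$$
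It also adds at most $\|H_t(\mathbf A_t)\|_F^2\le N^3$ to the trace of $V_\ell$, which starts at $\sigma^2$. Put $\Lambda=\log(1+TN^3/\sigma^2)$. The arithmetic–geometric mean inequality for the eigenvalues gives
$$\sum_{t\in\mathcal T_\ell}J_t\le2\sum_{t\in\mathcal T_\ell}\log(1+\mathcal I_t)\le2d\Lambda .$$
Every round other than those defining $B$ has $\|\omega_t\|_1\le B/d$. Therefore $\sum_{t\in\mathcal T_\ell}\|\omega_t\|_1J_t\le(1+2\Lambda)B$.

Sum (10) over all layers, using Cauchy–Schwarz for its first term. Adding the contributions of line 3 and of $E^c$ yields
$$\mathrm{Reg}_T\le240\alpha\sigma\sqrt{2L\Lambda\,d\,\bar\Gamma}+(8\Lambda+7)B.$$
Each of $\alpha^2$, $L$ and $\Lambda$ is at most $C\iota$. ∎

## D Proof of Theorem 4.4: the Regret Lower Bound

We use the following published result.

**Lemma D.1** (Marcus, Spielman and Srivastava, 2015, Corollary 1.5). *Let $r$ be a positive integer. Suppose finitely many vectors $v_j$ satisfy $\sum_jv_jv_j^\top=I$ and $\|v_j\|_2^2\le\delta$. Then their indices can be partitioned into $r$ sets $G_1,\dots,G_r$, possibly empty, such that*
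$$\Big\|\sum_{j\in G_b}v_jv_j^\top\Big\|_{\mathrm{op}}\le\big(r^{-1/2}+\delta^{1/2}\big)^2\quad\text{for all }b.$$

Since $2^k\le K$, we can fix a surjection $\chi:[K]\to\{-1,1\}^k$. In each construction below, the instance is drawn at random before the first round. A lower bound on its average regret is then a lower bound on $\mathfrak R_T$.

**Step 1: Proof of part 1.** Let $t_1,t_2,\dots$ be the rounds defining $B$, and draw $\theta$ uniformly from $\{-1,1\}^d$. In round $t_i$, give every unit the features $\chi_1(a)e_i$. In all other rounds, use zero features.

The coordinate $\theta_i$ is independent of the action in round $t_i$. So unit $j$ loses $2|\omega_{t_ij}|$ with probability $1/2$, and the expected regret is $B$.

**Step 2: Partitioning the units.** We turn to part 2. Let $r=\lfloor d/k\rfloor$, so that $d/2\le rk\le d$. For a fixed round $t$, the vectors $v_j=\sqrt{u_{tj}/d}\;w_{tj}$ satisfy
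$$\sum_jv_jv_j^\top\preceq I,\qquad\|v_j\|_2^2\le k/d\le1/r.$$
For each eigenpair $(\lambda,f)$ in an orthonormal eigenbasis of $I-\sum_jv_jv_j^\top$, add $r$ copies of $\sqrt{\lambda/r}\,f$. The enlarged family satisfies the hypotheses of Lemma D.1 with $\delta=1/r$. Discarding the added vectors leaves a partition $G_{t1},\dots,G_{tr}$ of the units with
$$\sum_{j\in G_{tb}}u_{tj}w_{tj}w_{tj}^\top\preceq\frac{4d}rI\preceq8kI .$$
Equivalently, the matrix with columns $\sqrt{u_{tj}}\,w_{tj}$, $j\in G_{tb}$, has squared operator norm at most $8k$. Put $\tau_{tj}=\sqrt{u_{tj}}\,y_{tj}\in[0,1]$. Then, for every choice of signs,
$$\Big\|\sum_{j\in G_{tb}}\pm\,\tau_{tj}w_{tj}\Big\|_2^2\le8k\sum_{j\in G_{tb}}y_{tj}^2.\tag{11}$$

**Step 3: The hard instance.** Index $rk$ coordinates of $\mathbb R^d$ by pairs $(b,i)\in[r]\times[k]$, and call $b$ the block. Let the $\theta_{b,i}$ be independent uniform signs, and set all remaining coordinates to zero.

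Independently for each round, match the $r$ groups to the $r$ blocks by a uniformly random permutation. A unit $j$ whose group is matched to block $b$ receives the features
$$\phi_{tj}(a)=\operatorname{sgn}(\omega_{tj})\,\frac{\tau_{tj}}{8k}\sum_{i=1}^k\chi_i(a)\,e_{b,i},$$
with $\operatorname{sgn}(0)=1$. Since $\|\phi_{tj}(a)\|_1\le1$ and $\|\theta\|_\infty\le1$, Assumption 1.b holds. Because $\chi$ is surjective, the regret of this unit is
$$\frac{|\omega_{tj}|\tau_{tj}}{4k}\sum_{i=1}^k\mathbf 1\{\chi_i(A_{tj})\ne\theta_{b,i}\}.\tag{12}$$

**Step 4: No coordinate can be learned.** Fix $t$, $j$ and $i$. Condition on the permutation of round $t$, which determines the block $b$ of unit $j$. Let $\theta$ and $\theta'$ differ only at $(b,i)$. Let $P$ and $P'$ be the corresponding laws of the history before round $t$, including its permutations, together with $\mathbf A_t$.

Consider a round $s<t$, and let $G$ be the group matched to block $b$ in that round. Whatever action is played, (11) gives
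$$\|H_s(\mathbf A_s)(\theta-\theta')\|_2^2\le\frac1{16k^2}\cdot8k\sum_{j'\in G}y_{sj'}^2=\frac1{2k}\sum_{j'\in G}y_{sj'}^2.$$
Each unit belongs to $G$ with probability $1/r$. The chain rule for relative entropy therefore yields
$$\mathrm{KL}(P\,\|\,P')\le\frac1{2\sigma^2}\cdot\frac1{2kr}\sum_{s,j'}y_{sj'}^2\le\frac d{4kr}\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence
$$P\big(\chi_i(A_{tj})\ne\theta_{b,i}\big)+P'\big(\chi_i(A_{tj})\ne\theta'_{b,i}\big)\ge\tfrac12 .$$
After averaging over $\theta$ and the permutation, every indicator in (12) has expectation at least $1/4$. Summing (12) over $t$ and $j$ proves part 2.

**Step 5: Proof of part 3.** We may assume $\bar\Gamma>0$. Let $u_t$ be optimal in (1), and take
$$y_{tj}=\sigma\sqrt{d/\bar\Gamma}\;|\omega_{tj}|\sqrt{u_{tj}}.$$
Then $\sum_{t,j}y_{tj}^2=\sigma^2d$. Since $W_{t,jj}=1$, we have $u_{tj}\le k$. Also $\omega_{tj}^2u_{tj}\le\Gamma_t$, so
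$$u_{tj}y_{tj}^2\le\sigma^2dk\,\Gamma_t/\bar\Gamma\le1.$$
Part 2 now applies, and $\sum_{t,j}|\omega_{tj}|\sqrt{u_{tj}}\,y_{tj}=\sigma\sqrt{d\,\bar\Gamma}$. ∎

## E Proof of Theorem 6.1: Short Horizons

**Step 1: The upper bound.** Projecting $x_{tj}$ onto the interval between $0$ and $\omega_{tj}$ increases neither term in the definition of $\Psi$. So there is a minimizer with $|x_{tj}|\le|\omega_{tj}|$ for all $t,j$.

Run LinSEWI with these weights. By Theorem 4.3, its regret measured with the weights $x$ is at most
$$C\iota B+C\iota^{3/2}\sigma\Big(d\sum_t\Gamma_t(x_t)\Big)^{1/2}.$$
Payoffs lie in $[-1,1]$, so measuring regret with $\omega$ adds at most $2\sum_t\|\omega_t-x_t\|_1$. This proves the upper bound.

**Step 2: The lower bound.** We use the minimax theorem (Sion, 1958). It allows the infimum and maximum of a continuous convex–concave function over convex sets to be exchanged when the maximum is over a compact set.

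Regard $\omega$, $x$ and $u$ as vectors indexed by $(t,j)$, with $u\in\prod_t\mathcal U(W_t)$. Then $\Psi=\inf_x\max_uF(x,u)$, where
$$F(x,u)=\|\omega-x\|_1+\sigma\sqrt d\,\Big(\sum_{t,j}u_{tj}x_{tj}^2\Big)^{1/2}.$$
This function is convex in $x$ and concave in $u$. Hence $\Psi=\inf_xF(x,u)$ for some feasible $u$. For that $u$,
$$F(x,u)=\max_{\|\tau\|_\infty\le1,\ \|y\|_2\le\sigma\sqrt d}\ \sum_{t,j}\Big[\tau_{tj}\omega_{tj}+\big(\sqrt{u_{tj}}\,y_{tj}-\tau_{tj}\big)x_{tj}\Big].$$
Exchange the infimum and maximum again. The infimum over $x$ is finite only if $\tau_{tj}=\sqrt{u_{tj}}\,y_{tj}$ for all $t,j$. Thus
$$\Psi=\sum_{t,j}\omega_{tj}\sqrt{u_{tj}}\,y_{tj}$$
for some $y$ with $\|y\|_2^2\le\sigma^2d$ and $u_{tj}y_{tj}^2\le1$.

Part 2 of Theorem 4.4, applied to $(|y_{tj}|)$, gives $\mathfrak R_T\ge\Psi/16$. Together with part 1,
$$\mathfrak R_T\ge\max(B,\Psi/16)\ge(B+\Psi)/17.\qquad∎$$
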